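# Compressive Mining Across Transforms: Grothendieck's Constant Is the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence can be summarized by its largest coefficients in some basis, together with the energy of the remaining ones. Vlachos, Freris and Kyrillidis showed that if two sequences use the *same* basis, then the tightest bounds on their distance can be found exactly and quickly. They left the use of several bases to future work. We determine how far their result extends.

Suppose that one sequence is compressed with wavelets and the other with the Fourier transform. The optimal interval for the squared distance can then be approximated in polynomial time within every factor above Grothendieck's constant $K_G$, and every factor below $K_G$ is Unique-Games-hard. The algorithm applies to any two bases. The lower bound holds for every fixed wavelet filter, including Haar's.

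If a sequence of length $N$ is summarized in both time and frequency, then no finite factor is achievable unless P = NP, even with only $N^\varepsilon$ stored coefficients. We also give a condition, sharp up to a factor $1+\varepsilon$, under which a convex program yields the exact bounds for any number of bases.

## 1 Introduction

Large collections of sequences are usually searched in compressed form. An object can be discarded without being read if its summary proves that it is far from the query, so the cost of a search depends on the tightness of the distance bounds.

Vlachos, Freris and Kyrillidis [1] allow each object to keep its own high-energy coefficients. Their double-waterfilling algorithm returns the best bounds that two such summaries imply. The basis is arbitrary, and their experiments use both the Discrete Fourier Transform (DFT) and wavelets, but it must be common to the two objects. For an over-complete system they suggest computing bounds in each basis separately, and they leave this direction open.

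Periodic data favor sinusoids, while bursty data favor wavelets or raw samples. Hence we ask: *can optimal distance bounds still be computed when more than one transform is in use?* Our **contributions** are as follows.

- We find the exact approximation threshold when each object has its own transform. It is Grothendieck's constant $K_G$, which lies between 1.67 and 1.79 (Theorem 2). The lower bound needs only the two transforms used in [1].
- We prove that time and frequency summaries of one object cannot be combined optimally, or within any finite factor, unless P = NP (Theorem 3).
- We assign each summary a *load* and show that a convex program is exact whenever the total load is below $N$ (Theorem 1). The hardness in Theorem 3 already occurs at load $(1+\varepsilon)N$.

## 2 Related Work

Optimal bounds in a common basis were obtained in [2] for an uncompressed query and in [1] for two compressed objects. The later Plato system [3] compares series compressed with different function families. Its guarantees are tight given a few norms per segment, but they do not use the ceiling that the stored coefficients place on the discarded ones. We know of no earlier hardness result for the model of [1] with several bases.

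Our algorithm builds on the use of Grothendieck's inequality by Alon and Naor [4]. Relaxations with convex constraints on the squared variables go back to Nesterov [5]. Raghavendra and Steurer [6], following Raghavendra [7], proved that $K_G$ is the optimal factor for the $\infty\to1$ norm of an *arbitrary* matrix, under Khot's Unique Games Conjecture [8]. In our problem the matrix relating the two bases is fixed, and a reduction may only choose the summaries. Our main step is to show that this one matrix contains hard instances at polynomial scale. It uses the classical device of passing from a product group to a cyclic group by digit expansions; see [9] for a recent transfer from tensor powers to the DFT.

Theorem 3 draws on the hardness of discrete tomography [10, 11] and on the link between marginals and Fourier coefficients, exploited for example in [12]. The dimension count in Theorem 1 is of the kind used for trust-region problems with linear constraints [13].

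## 3 Notation

All sequences are real and are indexed by $\mathbb Z_N$. We write $\langle u,v\rangle=\sum_t u_t\overline{v_t}$ and $\chi(\theta)=e^{2\pi i\theta}$. A *basis* is an orthonormal basis of $\mathbb C^N$ that is closed under conjugation and whose entries can be computed to any precision in polynomial time. The time basis consists of the spikes $\delta_t$. The DFT basis consists of the vectors $f_y(t)=\chi(yt/N)/\sqrt N$.

A *wavelet basis* is a real basis, defined for $N$ a power of two, that splits into levels with the following properties:

- Each level consists of the $N/2^j$ cyclic shifts of one vector by multiples of $2^j$, for some $j\ge1$.
- At most two levels have a single element.
- One level consists of the even shifts $\psi_\rho(t)=\psi(t-2\rho)$ of a fixed finite filter $\psi$ with $\sum_t(-1)^t\psi(t)=\sqrt2$.

The periodized Haar and Daubechies bases have this form at every decomposition depth.

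**Summaries.** As in [1], a *summary* of $x$ records the positions and values of its $s\ge1$ largest coefficients in a basis, and the total energy $e$ of the others. Ties are broken arbitrarily, except that conjugate coefficients are kept together. The smallest stored magnitude is the *threshold* $A$.

A sequence is *consistent* with the summary if it has the stored values, and its other coefficients have magnitude at most $A$ and total energy $e$. Let $U_x$ be the set of real sequences consistent with all available summaries of $x$. They all have norm $\|x\|$. An uncompressed object has $U_x=\{x\}$ and needs no summary; we treat the case $e=0$ in this way.

**Bounds.** The optimal bounds $LB$ and $UB$ are the minimum and maximum of $\|x'-q'\|$ over $U_x\times U_q$. The optimal *width* is
$$W=UB^2-LB^2=2\big(\max\langle x',q'\rangle-\min\langle x',q'\rangle\big).$$
An algorithm *achieves factor* $\alpha$ if, given rational summaries and $\delta>0$, it returns an interval that contains $[LB^2,UB^2]$ and has length at most $\alpha W+\delta$. Its running time must be polynomial in $N$, the input length and $\log(1/\delta)$. For a common basis, factor 1 is achieved in [1].

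**Grothendieck's constant.** For a real matrix $H$, let $\|H\|_{\infty\to1}$ be the maximum of $z^THw$ over sign vectors $z,w$. Then $K_G$ is the least constant such that
$$\Big|\sum_{i,j}H_{ij}\langle u_i,v_j\rangle\Big|\le K_G\|H\|_{\infty\to1}\tag{1}$$
for all $H$ and all real vectors $u_i,v_j$ of norm at most one [14].

We call a problem *UG-hard* if the Unique Games Conjecture implies that it is NP-hard. A proof of the conjecture is announced in [15]. Granting it, UG-hard may be read as NP-hard; our proofs do not depend on it.

## 4 Motivation

Treating the bases separately can lose all the information in the summaries. Let $x=\delta_0+f_0$, and store one coefficient in time and one in frequency. The two stored values force $\langle x',x\rangle=\|x\|^2$. Therefore $U_x=\{x\}$, and $W=0$ for every uncompressed query.

Each summary alone has $A>1$ and $e=1-1/N$, so it allows the residual to point in any direction orthogonal to the stored basis vector. For the query $q=\delta_1$, the two separate intervals for $\langle x',q\rangle$ both contain $[-1+o(1),1-o(1)]$. Optimal bounds must therefore use the summaries jointly.

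## 5 An Equivalent Convex Program for Small Loads

Define the *load* of a summary with coefficients $X_l$ as
$$s+\frac{e}{A^2}=\sum_l\min\Big(1,\frac{|X_l|^2}{A^2}\Big).$$
For example, if the sorted magnitudes are $j^{-p}$ with $p>1/2$, then the load is at most $2ps/(2p-1)$.

Let $C_x$ be the compact convex set obtained from $U_x$ by allowing each discarded energy to be at most $e$. In every summary this relaxed constraint says that $\|x'\|\le\|x\|$. Consider the minimum and maximum of $\gamma$ subject to
$$x'\in C_x,\quad q'\in C_q,\quad
\begin{pmatrix}\|x\|^2-\|x'\|^2&\gamma-\langle x',q'\rangle\\ \gamma-\langle x',q'\rangle&\|q\|^2-\|q'\|^2\end{pmatrix}\succeq0.\tag{2}$$
By a Schur complement, the last constraint is a linear matrix inequality, so the program is convex.

**Theorem 1 (Exact bounds).** *Let $x$ and $q$ have any number of summaries, in any bases. If the loads sum to less than $N$, then the extreme values of $\gamma$ in (2) equal the extreme values of $\langle x',q'\rangle$ on $U_x\times U_q$.*

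*Proof.* Replacing $q$ by $-q$ exchanges the two extremes, so we treat the maximum. Put
$$a=\sqrt{\|x\|^2-\|x'\|^2},\qquad b=\sqrt{\|q\|^2-\|q'\|^2}.$$
The largest $\gamma$ is the maximum of $\Phi=\langle x',q'\rangle+ab$ on $C_x\times C_q$. Among the maximizers, choose one with $\|x'\|^2+\|q'\|^2$ largest. It suffices to show that $a=b=0$. Suppose, by symmetry, that $a>0$.

Call a basis vector *active* if its coefficient is stored or has magnitude equal to the threshold. The number of active vectors of a summary is at most its load, and they are closed under conjugation. Hence some real $w\ne0$ is orthogonal to the active vectors of all the summaries. Small moves along $\pm w$ keep $x'$ in $C_x$. If $b>0$, they also keep $q'$ in $C_q$.

The gradient of $\Phi$ in $x'$ is $q'-(b/a)x'$, and by optimality it is orthogonal to $w$. So $\langle x',w\rangle=\lambda a$ and $\langle q',w\rangle=\lambda b$ for some $\lambda$. Take $w$ small, with its sign chosen so that $\lambda\ge0$, and set $\mu=2\lambda+\|w\|^2>0$.

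Passing to $(x'+aw,\ q'+bw)$ multiplies $a^2$ and $b^2$ by $1-\mu$ and increases the inner product by $ab\mu$. Thus $\Phi$ is unchanged while $\|x'\|^2+\|q'\|^2$ grows, a contradiction. ∎

## 6 One Transform per Object

We now drop the condition on the load and state our main result.

**Theorem 2 (The approximation threshold).** *Let $x$ and $q$ have one summary each, and fix $\varepsilon>0$.*

1. *For any two bases, factor $K_G+\varepsilon$ can be achieved.*
2. *Fix any wavelet basis. If $x$ uses this basis and $q$ uses the DFT, then achieving factor $K_G-\varepsilon$ is UG-hard.*
3. *For the same pair of bases, achieving some absolute constant factor greater than 1 is NP-hard.*

### 6.1 The algorithm

*Proof of part 1.* Let $x^+$ be the sequence rebuilt from the stored coefficients. Each discarded real basis vector determines a line $E_l\subset\mathbb R^N$, and each discarded conjugate pair determines a plane $E_l\subset\mathbb R^N$. The set $U_x$ consists of the sums $x^++\sum_l r_l$ with $r_l\in E_l$ and $\|r_l\|^2=t_l$, where
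$$0\le t_l\le A^2\dim E_l,\qquad \sum_l t_l=e.\tag{3}$$

Fix $\eta>0$. In each $E_l$ choose $O_\eta(1)$ vectors $g_i$ such that the sum of the segments $[-g_i,g_i]$ contains the unit ball of $E_l$ and lies in the ball of radius $1+\eta$. A unit vector does this for a line. A circumscribed regular polygon with a large even number of sides does it for a plane. Write $l(i)$ for the index of the space containing $g_i$, and put $g_0=x^+$. Define $t'$ and $g'_j$ for $q$ in the same way.

We minimize and maximize
$$\sum_{i,j\ge0}\langle g_i,g'_j\rangle\langle u_i,v_j\rangle\tag{4}$$
over $t,t'$ obeying their constraints (3), and over vectors satisfying
$$u_0=v_0,\quad \|u_0\|=1,\quad \|u_i\|^2\le t_{l(i)},\quad \|v_j\|^2\le t'_{l(j)}.$$
This is a bounded semidefinite program with rational constraints. Once the variables fixed by (3) are eliminated, equal energy per coefficient and a small diagonal Gram matrix give a relative interior point. The ellipsoid method therefore finds both values to the required precision.

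Every pair in $U_x\times U_q$ gives a one-dimensional solution, so the resulting bounds are valid.

For their quality, let $c\pm\omega$ be the true extremes of $\langle x',q'\rangle$. Fix a feasible point and define
$$H_{ij}=\sqrt{t_{l(i)}t'_{l(j)}}\,\langle g_i,g'_j\rangle-c\,\mathbf 1[i=j=0],$$
with $t_{l(0)}=t'_{l(0)}=1$. By (1), the value of (4) is within $K_G\|H\|_{\infty\to1}$ of $c$.

To bound $|z^THw|$ for sign vectors, we may assume that $z_0=w_0=1$. Then $z^THw=\langle x'',q''\rangle-c$, where $x''=x^++(1+\eta)r$ for some $r$ with $x^+\pm r\in\operatorname{conv}U_x$. Consequently
$$x''=(1+\eta/2)(x^++r)-(\eta/2)(x^+-r)$$
is an affine combination of points of $U_x$ with total absolute weight at most $1+\eta$. The same holds for $q''$. Hence $\|H\|_{\infty\to1}\le(1+\eta)^2\omega$, and the algorithm achieves factor $(1+\eta)^2K_G$. ∎

### 6.2 The lower bound

Call a matrix *$D$-layered* if its entries lie in $\{0,\pm1\}$, its rows are indexed by $[D]\times[n]$, and each column has at most one nonzero entry in each layer $\{k\}\times[n]$. We denote its number of columns by $m$. The first lemma puts the result of [6] in the form that we need.

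**Lemma 1 (Layered matrices are hard).** *For every $\varepsilon\in(0,1)$ there are constants $D$ and $c_1>(K_G-\varepsilon)c_0>0$ for which it is UG-hard to distinguish $D$-layered matrices with $\|M\|_{\infty\to1}\ge c_1m$ from those with $\|M\|_{\infty\to1}\le c_0m$.*

*Proof.* See Appendix 9.1.

The second lemma finds every layered matrix inside the fixed wavelet–Fourier matrix. Each entry becomes a $P\times P$ block. Nonzero entries become nearly constant blocks. Zero entries become rapidly oscillating blocks, which contribute little to any bilinear form. Implied constants below depend only on $D$ and $\psi$.

**Lemma 2 (Embedding).** *Let $M$ be $D$-layered, let $\nu=Dnm$, and let $P\ge\nu^2$ be a prime larger than a suitable constant. In time $P^{O(D)}$ one can find a power of two $N=P^{O(D)}$, a set of $DnP$ wavelets $\psi_\rho$ vanishing at position $N/2$, and a set of $mP$ odd frequencies $y\in(0,N/2)$, with the following properties.*

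1. *Each chosen $f_y$ has inner product $O(P^{-3})$ with every vector of the wavelet basis.*
2. *Let $G=(\langle\psi_\rho,f_y\rangle)$ be the matrix of the chosen vectors, and let $\kappa=\sqrt{2/N}$. Then*
$$\max_{z_\rho=\pm1,\ |w_y|=1}\operatorname{Re}\,z^TGw=\kappa P^2\big(\|M\|_{\infty\to1}+O(\nu/\sqrt P)\big).$$

*Proof.* See Appendix 9.2.

It remains to build summaries that discard exactly these coefficients, in such a way that the stored coefficients do not affect the width.

**Lemma 3 (From a matrix to two summaries).** *Fix $D$ and $\eta>0$. From a $D$-layered matrix $M$ one can construct in polynomial time a wavelet summary, a DFT summary and a scale $\Lambda>0$ such that*
$$\big|W/\Lambda-\|M\|_{\infty\to1}\big|\le\eta.$$

*Proof.* Apply Lemma 2 with a prime $P\in[C\nu^2,2C\nu^2]$, where $C$ is a large constant. Let $F$ be the set of chosen wavelets, and let $F'$ consist of the chosen $f_y$ and their conjugates. Both sets have $O(P^{3/2})$ elements. Let $\Pi$ be the orthogonal projection onto the span of $F\cup F'$. It maps real vectors to real vectors.

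In each row of the Gram matrix of $F\cup F'$, the off-diagonal magnitudes sum to $O(P^{-3/2})\le1/2$. Suppose that $|\langle g,a\rangle|\le4$ for all $a\in F\cup F'$. Then $\Pi g$ is a combination of $F\cup F'$ with coefficients of magnitude at most 8. By Lemma 2, its wavelet coefficients outside $F$ and its Fourier coefficients outside $F'$ are $O(P^{-3/2})$.

Two vectors satisfy this hypothesis:

- Let $g_x$ be twice the sum of all wavelet basis vectors. A level with two or more elements sums to a sequence of period $N/2$, which is orthogonal to every odd frequency. At most two levels remain, so $|\langle g_x,a\rangle|\le4$ for $a\in F'$. On $F$ the inner products equal 2.
- Let $g_q=2\sqrt N\,\delta_{N/2}$. It is orthogonal to $F$, and all its Fourier coefficients have magnitude 2.

Put $x^+=g_x-\Pi g_x$ and $q^+=g_q-\Pi g_q$. Both are orthogonal to $F\cup F'$. Store the wavelet coefficients of $x^+$ outside $F$ and the Fourier coefficients of $q^+$ outside $F'$. All stored magnitudes lie in $[1,3]$. Let $A$ and $B$ be the two thresholds, and set the discarded energies to $|F|A^2$ and $|F'|B^2$.

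These energies force every discarded magnitude to equal its threshold. The consistent sequences are therefore exactly
$$x'=x^++A\sum_\rho z_\rho\psi_\rho,\qquad q'=q^++B\sum_y\big(\overline{w_y}f_y+w_y\overline{f_y}\big),$$
with $z_\rho=\pm1$ and $|w_y|=1$. For them,
$$\langle x',q'\rangle=\langle x^+,q^+\rangle+2AB\operatorname{Re}\,z^TGw.\tag{5}$$

To obtain rational input, round the stored values to within $N^{-3}$, respecting conjugation, before defining the thresholds and energies. This moves $x^+$ and $q^+$ by at most $N^{-5/2}$. The discarded parts have norm $O(\sqrt N)$, so (5) holds for the rounded data up to $O(N^{-2})$.

The last term of (5) changes sign with $z$. With $\Lambda=8AB\kappa P^2$, Lemma 2 gives
$$W/\Lambda=\|M\|_{\infty\to1}+O(\nu/\sqrt P).$$
The error is at most $\eta$ when $C$ is large. ∎

*Proof of Theorem 2, parts 2 and 3.* Take the matrices of Lemma 1, apply Lemma 3, and run an algorithm of factor $K_G-\varepsilon$ with $\delta\le\eta\Lambda$. In the first case, the output length divided by $\Lambda$ is at least $c_1m-\eta$. In the second case it is at most $(K_G-\varepsilon)(c_0m+\eta)+\eta$. For small $\eta$ this distinguishes the cases, which proves part 2.

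For part 3, recall that Max-Cut on cubic graphs is APX-hard [16]. Color the vertices properly with four colors. After padding with zero rows, the oriented vertex–edge incidence matrix is 4-layered. Its $\infty\to1$ norm is $\max_z\sum_{uv\in E}|z_u-z_v|$, which is twice the maximum cut. Now apply Lemma 3. ∎

**Remark 1.** The instances of Lemma 3 store most of their coefficients. By Theorem 1, any instance that defeats program (2) must either store many coefficients or have a large ratio $e/A^2$. The next section shows that the second possibility also causes hardness.

## 7 Two Transforms for One Object

We turn to the over-complete setting proposed in [1], for the time and DFT bases.

**Theorem 3 (No finite factor).** *Fix $\varepsilon>0$. The following problems are NP-hard, even if each summary stores at most $N^\varepsilon$ coefficients and the total load is at most $(1+\varepsilon)N$.*

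1. *Given a time summary and a DFT summary of $x$, and an uncompressed $q$, distinguish $LB=UB=0$ from $LB=0,\ UB\ge2$.*
2. *Given a time summary of $x$ and a DFT summary of $q$, decide whether $LB=0$.*

*Proof.* See Appendix 9.3.

Unless P = NP, part 1 excludes every finite factor for the width, including factors polynomial in $N$. Part 2 excludes every multiplicative approximation of the lower bound itself, even with one transform per object.

**Remark 2 (Sharpness of Theorem 1).** Appendix 9.3 also gives instances of load at most $(1+\varepsilon)N$ on which $W=0$ but program (2) has positive width. So the bound $N$ in Theorem 1 cannot be replaced by $(1+\varepsilon)N$. This needs no complexity assumption.

## 8 Conclusion

Optimal distance estimation extends to any number of transforms, through one convex program, as long as the total load is below the length of the sequences. Without that condition, mixing wavelet and Fourier summaries costs exactly Grothendieck's constant, under the Unique Games Conjecture. Combining time and frequency summaries of one object admits no finite factor unless P = NP.

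These are worst-case statements, and the hard instances use discarded coefficients that tie with the threshold, as the model of [1] permits. We have not determined the best factor for the width when each object has one transform, stores $o(N)$ coefficients, and has a large load.

## 9 Appendix

### 9.1 Proof of Lemma 1

We use Raghavendra's theorem [7]. Fix finitely many predicates on a finite domain, and suppose that some instance has optimum at most $s$ and basic SDP value at least $c$. Then, for every $\eta>0$, it is UG-hard to distinguish weighted instances with optimum at least $c-\eta$ from those with optimum at most $s+\eta$. The basic SDP assigns a vector to each variable–value pair and a local distribution to each constraint, with inner products equal to the corresponding probabilities.

**A bilinear gap problem.** By the definition of $K_G$, there are a rational matrix $H$ with $\sum|H_{ij}|=1$ and unit vectors $u_i,v_j$ such that
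$$h_1:=\sum H_{ij}\langle u_i,v_j\rangle>(K_G-\varepsilon/2)h_0,\qquad h_0:=\|H\|_{\infty\to1}.$$
Take the domain $\{\pm1\}^2$. For $\sigma=\pm1$, take the predicate that accepts $((\alpha,\beta),(\alpha',\beta'))$ when $\alpha\beta'=\sigma$. An instance is a distribution on triples $(a,b,\sigma)\in[n]^2\times\{\pm1\}$. Its optimum is $(1+\mathrm{val})/2$, where
$$\mathrm{val}=\max_{\alpha,\beta\in\{\pm1\}^n}\mathbb E\,\sigma\alpha_a\beta_b=\max_{\alpha\in[-1,1]^n}\mathbb E_b\big|\mathbb E[\sigma\alpha_a\mid b]\big|.$$

The matrix $H$ defines an instance with a variable for each row and each column, and with $\mathrm{val}=h_0$. Let $u_*$ be a unit vector orthogonal to all $u_i,v_j$. Give the value $(\alpha,1)$ of row $i$ the vector $(u_*+\alpha u_i)/2$. Give the value $(1,\beta)$ of column $j$ the vector $(u_*+\beta v_j)/2$. All other values receive the zero vector.

Together with the local probabilities $(1+\alpha\beta\langle u_i,v_j\rangle)/4$, this is an SDP solution of value $(1+h_1)/2$. It is therefore UG-hard to distinguish $\mathrm{val}\ge h_1-\eta$ from $\mathrm{val}\le h_0+\eta$.

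**Layering.** Given an instance, form a random column $C$ as follows. Draw $b$, and then draw $D$ independent pairs $(a_k,\sigma_k)$ conditionally on $b$. Put $\sigma_k$ in row $(k,a_k)$ and zeros elsewhere.

For a sign vector $z$, let $\bar z_a=D^{-1}\sum_kz_{k,a}$. Given $b$, the variable $\langle C,z\rangle/D$ has mean $\mathbb E[\sigma\bar z_a\mid b]$ and variance at most $1/D$. Every sign vector occurs as some $\bar z$, so
$$\mathrm{val}\le\max_z\mathbb E|\langle C,z\rangle|/D\le\mathrm{val}+D^{-1/2}.$$

There are $(2n)^D$ possible columns, and their probabilities can be computed in polynomial time. Put $m=D(2n)^D$. Round the probabilities to multiples of $1/m$ that sum to one, with total change at most $1/D$. Let $M$ contain the columns with the resulting multiplicities. Then
$$\big|\,\|M\|_{\infty\to1}/(Dm)-\mathrm{val}\,\big|\le2D^{-1/2}.$$
Taking $\eta$ small and $D$ large proves the lemma. ∎

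### 9.2 Proof of Lemma 2

**Step 1: a copy in $\mathbb Z_P^r$.** Let $r=3D+2$. View a vector in $\mathbb Z_P^r$ as $D$ triples followed by two more coordinates.

For a column $b\in[m]$, let $a_k(b)\in[n]$ locate its nonzero entry in layer $k$, with $a_k(b)=0$ if there is none. Put $\varphi_k(b)=(P-1)/2$ if that entry is $-1$, and $\varphi_k(b)=0$ otherwise. Define two families of vectors:

- For a row $(k,a)$ and $t\in\mathbb Z_P$, the vector $X$ has $k$-th triple $(t,at,1)$, all other triples zero, and final coordinates $(a,0)$.
- For a column $b$ and $u\in\mathbb Z_P$, the vector $Y$ has $k$-th triple $(-a_k(b)u,\ u,\ \varphi_k(b))$ for every $k$, and final coordinates $(0,b)$.

Since $P>\max(n,m)$, the vectors in each family are distinct and nonzero. Moreover,
$$X\cdot Y\equiv(a-a_k(b))\,tu+\varphi_k(b)\pmod P.$$

Consider the $P\times P$ block of the matrix $(\chi(X\cdot Y/P))$ that belongs to the entry $M_{(k,a),b}$. Let $J$ be the all-ones $P\times P$ matrix.

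If the entry is nonzero, then $a=a_k(b)$. The block is constant, with value within $\pi/P$ of the entry. If the entry is zero, then $a-a_k(b)$ is invertible modulo $P$, and the block is $\sqrt P$ times a unitary matrix. In both cases the block is within $\sqrt P$ of $M_{(k,a),b}J$ in operator norm.

**Step 2: transfer to length $N$.** Let $Q=P^6$, and let $N$ be the least power of two with $N\ge Q^{r+2}$. Represent all coordinates in $\{0,\dots,P-1\}$, and set
$$\rho(X)=\sum_{k=1}^rX_kQ^k,\qquad\theta(Y)=\frac1P\sum_{l=1}^rY_lQ^{-l}.$$
The shifts $\rho(X)$ are distinct and less than $N/Q$. Hence the wavelets $\psi_{\rho(X)}$ are distinct and vanish at $N/2$.

The numbers $\theta(Y)$ are distinct positive multiples of $1/(PQ^r)$ and are less than $1/Q$. Choose an odd integer $d(Y)$ within 1 of $N\theta(Y)/2$. Since $N/(2PQ^r)>2$, these integers are distinct and lie in $(0,N/Q)$. The chosen frequencies are $y=N/2-d(Y)$, which are odd.

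For every shift $\rho$ and every chosen frequency,
$$\langle\psi_\rho,f_y\rangle=\frac{\chi(2\rho d/N)}{\sqrt N}\sum_t(-1)^t\psi(t)\chi(td/N)=\kappa\,\chi(2\rho d/N)\big(1+O(1/Q)\big).\tag{6}$$
Summing squared magnitudes over all $N/2$ shifts shows that this level carries energy $1-O(1/Q)$ of $f_y$. By Parseval's identity, every other wavelet coefficient of $f_y$ is $O(Q^{-1/2})=O(P^{-3})$. As $\kappa=O(P^{-3})$ too, part 1 follows.

For the chosen shifts, $2\rho d/N=\rho\theta+O(1/Q)$, and
$$\rho(X)\theta(Y)=\frac1P\sum_{k,l}X_kY_lQ^{k-l}.$$
The terms with $k>l$ are integers, because $P$ divides $Q$. The terms with $k=l$ sum to $X\cdot Y/P$. The terms with $k<l$ sum to at most $r^2P/Q$. By (6), each entry of $G/\kappa$ is therefore $\chi(X\cdot Y/P)+O(P^{-5})$.

**Step 3: the bilinear maximum.** Steps 1 and 2 give $G=\kappa(M\otimes J+R)$, where each of the $\nu$ blocks of $R$ has operator norm at most $2\sqrt P$. If all entries of $z$ and $w$ have magnitude one, then $|z^TRw|\le2\nu P^{3/2}$.

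Finally, $M$ and $z$ are real, so
$$\max_{z,w}\operatorname{Re}\,z^T(M\otimes J)w=\max_z\|(M\otimes J)^Tz\|_1=P^2\|M\|_{\infty\to1}.$$
For the last equality, note that the block averages of $z$ lie in $[-1,1]$ and that a convex function on a cube is maximized at a vertex. This proves part 2. ∎

### 9.3 Proof of Theorem 3

**A system with one known solution.** We reduce from three-dimensional matching [17], with element classes $V_1,V_2,V_3$. Introduce a variable $b_\tau$ for each triple and a variable $c_v$ for each element. Give each of these variables $\xi$ a companion $\bar\xi$. Let $n$ be the total number of variables; we may assume that $n\ge1/\varepsilon$.

Order all the elements cyclically, with $v^+$ following $v$. Impose five families of equations:

- Families 1, 2, 3: $c_v+\sum_{\tau\ni v}b_\tau=1$, for $v$ in $V_1,V_2,V_3$ respectively.
- Family 4: $\xi+\bar\xi=1$ for every companion pair.
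- Family 5: $c_v+\bar c_{v^+}=1$ for every element $v$.

In any solution all the $c_v$ are equal. There is exactly one 0/1 solution $w^0$ with $c_v=1$. The other 0/1 solutions correspond to the perfect matchings.

Choose distinct primes $p_0,\dots,p_5\ge6n$ of size $O(n)$. No variable occurs twice in one family. Number the equations of each family from 1. Let $t_k(i)\in\mathbb Z_{p_k}$ be the number of the equation of family $k$ that contains variable $i$, or 0 if there is none. A vector $w\in\mathbb R^n$ solves the system if and only if
$$\sum_{i:\,t_k(i)=a}(w_i-w_i^0)=0\quad\text{for all }k\in[5],\ a\in\mathbb Z_{p_k}.\tag{7}$$
Here the case $a=0$ follows from the others, because family 4 fixes $\sum_iw_i$.

**A short sequence.** Let $m=p_0p_1\cdots p_5$. By the Chinese remainder theorem, identify $\mathbb Z_m$ with the pairs $(t,u)$, where $t\in\prod_{k=1}^5\mathbb Z_{p_k}$ and $u\in\mathbb Z_{p_0}$. Hats will denote unnormalized Fourier transforms.

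Let $T\subset\mathbb Z_m$ be the set of frequencies whose characters do not depend on $u$ and depend on at most one $t_k$. A transform vanishes on $T$ exactly when the function has zero marginal on each $t_k$. Define
$$g(t,u)=\frac{\sum_{k=1}^5p_k\mathbf 1[t_k=0]-4}{p_1\cdots p_5}\cdot\frac{\mathbf 1[u\notin\{1,\dots,2n\}]}{p_0-2n}.$$
The transform of the first factor is the indicator of the characters that depend on at most one $t_k$. The second factor is a probability distribution whose nontrivial coefficients have magnitude at most $2n/(p_0-2n)\le1/2$. Hence
$$\hat g=1\text{ on }T,\qquad|\hat g|\le1/2\text{ off }T,\qquad\|g\|^2\le1/(4n).$$

Put $B=2m$. For a solution $w\in[0,1]^n$, let
$$v_w=Bg+2\sum_{i=1}^n\big(w_i^0\,\delta_{(t(i),\,n+i)}-w_i\,\delta_{(t(i),\,i)}\big).$$
By (7), $\hat v_w=B$ on $T$. Off $T$ we have $|\hat v_w|\le B/2+4n\le B$.

**The summaries.** Let $N=m^{2c}$ for an integer $c\ge1/\varepsilon$, and identify $\mathbb Z_m$ with the subgroup $H=(N/m)\mathbb Z_N$. Extend $v_w$ by zero and set $x_w=1+v_w$. Then
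$$\hat x_w(j)=N\,\mathbf 1[j=0]+\hat v_w(j\bmod m).$$
Let $S=\{(t(i),i):i\in[n]\}\subset H$ and $x=x_{w^0}$.

The samples of $x_w$ equal 1 off $H$ and $1-2w_i$ on $S$. On $H\setminus S$ they do not depend on $w$. There they have magnitude at least 1, since the nonzero values of $Bg$ have magnitude at least 2, and some of them equal 1.

The time summary of $x$ stores $H\setminus S$. Its threshold is 1 and its load is $N$. It forces every discarded sample to be $\pm1$.

The DFT summary stores the frequencies $j\in[-m,m]$ with $j\bmod m\in T$. These include $0$ and $\pm m$, and the unnormalized threshold is $B$. By Parseval's identity, its load is at most
$$1+\frac{N\|v_{w^0}\|^2}{B^2}\le1+N\Big(\frac1{4n}+\frac{8n}{B^2}\Big)\le\frac Nn\le\varepsilon N.$$
Each summary stores at most $2m+1\le N^\varepsilon$ coefficients. All the data are rational, because $N$ is a square.

**The consistent sequences.** We claim that
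$$U_x=\{x_w:\ w\text{ is a 0/1 solution}\}.\tag{8}$$
Each such $x_w$ has the stored values, obeys both thresholds, and has the same norm as $x$. So it is consistent.

Conversely, let $x'\in U_x$ and $d=x'-x$. Since $\hat d(0)=\hat d(m)=0$,
$$\sum_{h\in\mathbb Z_N}d_h\big(1-\cos(2\pi mh/N)\big)=0.$$
The weight vanishes on $H$ and is positive off $H$, where $d_h\le0$. Thus $d$ vanishes off $H$, and hence off $S$. On $S$ write the samples of $x'$ as $1-2w_i$, with $w\in\{0,1\}^n$. The stored frequencies give $\hat d=0$ on $T$, which is (7). This proves (8).

**The two parts.** For part 1, take $q=x$ uncompressed, so that $LB=0$. If there is no perfect matching, then $U_x=\{x\}$ and $UB=0$. Otherwise $UB\ge2$.

For part 2, let the query be $x_{w^0}$, given only by its DFT summary. Form the other object from $x_{w^0}$ by changing the sample of one variable $c_v$ from $-1$ to $+1$. Give it only a time summary, storing $H\setminus S$ and that sample. The loads are unchanged. By (8), the two consistent sets meet exactly when some 0/1 solution has $c_v=0$. Both sets are compact, so $LB=0$ exactly when a perfect matching exists. ∎

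Finally, we justify Remark 2. Take sufficiently many disjoint copies of the instance with triples $000,011,101,110$. It has no perfect matching, so $W=0$ in part 1. However, $b_\tau=1/2$ and $c_v=0$ define a fractional solution $w$. Then $x_w\in C_x$ and $x_w\ne x$, so $\langle x_w,x\rangle<\|x\|^2$. Both of these numbers are feasible values of $\gamma$ in (2), and the program has positive width.
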